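# Solving s-Rectangular Robust Markov Decision Processes of Any Radius Faster than Value Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve `s`-rectangular $L_p$ robust Markov Decision Processes (MDPs) with $S$ states, $A$ actions and effective horizon $H$ in $\tilde O\big(S^2A+\min\{SAH^2,\ S^2AH,\ (SA)^{2.38}\}\big)$ operations, for every $p\in[1,\infty]$ and every uncertainty radius. The earlier bound for general $p$ was $\tilde O(S^2AH)$ and needed a kernel radius of order $1/S$. For `sa`-rectangular sets, polylogarithmically many calls to any non-robust MDP solver suffice, which gives $\tilde O(S^2A+S^{2.5})$. Both results come from a reduction of kernel uncertainty to reward uncertainty.

## 1 Introduction

A Markov Decision Process (MDP) models sequential decisions in a known environment. When the rewards and the transition kernel are only estimated, a robust MDP asks for the policy with the best worst-case return over an uncertainty set [14, 17]. Dynamic programming applies if the set is a product over state-action pairs (`sa`-rectangular) or, more generally, over states (`s`-rectangular) [21].

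Kumar, Levy, Wang and Mannor [16] evaluate the robust Bellman operator of an `s`-rectangular $L_p$ ball at almost the non-robust cost. With $H=1/(1-\gamma)$, their value iteration takes $\tilde O(S^2AH)$ operations. This result has two limitations. First, the whole ball must lie inside the probability simplex, which forces its radius to be at most $2/S$. Second, value iteration is not the fastest non-robust method: ordinary MDPs can be solved in $\tilde O(S^2A+\min\{SAH^2,S^{2.5}\})$ operations [6, 15].

We address both limitations. For all $p$ and all radii, our main result (Theorem 6) computes an $\epsilon$-optimal value function and policy at cost

$$
\begin{aligned}
&\tilde O\big(S^2A+\min\{SAH^2,\ S^2AH,\ (SA)^{2.38}\}\big)&&\text{for s-rectangular sets},\\
&\tilde O\big(S^2A+\min\{SAH^2,\ S^{2.5}\}\big)&&\text{for sa-rectangular sets}.
\end{aligned}
$$

The first bound is nearly linear in the size of the kernel when $H\le\sqrt S$. The second equals the non-robust bound above.

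The proof has three steps.

1. At least half of the probability mass moved by the adversary can be priced using only $O(\log S)$ averages of the value function. Finding these averages is a fixed-point problem in dimension $O(\log S)$.
2. With the averages held fixed, a horizon-doubling procedure reduces the problem to polylogarithmically many problems on the nominal kernel.
3. Each of these is an ordinary MDP in the `sa`-rectangular case. In the `s`-rectangular case it reduces to logarithmically many linear programs with $\tilde O(SA)$ variables and constraints.

**Related Work.** The closest work is [16], which builds on the regularization view of [9]. For unrestricted radii, fast Bellman updates are known for $L_1$ and $L_\infty$ type sets [5, 11]. Ho, Petrik and Wiesemann [12] obtain $\tilde O(S^2A)$ per update for $p=1$ and $\tilde O(S^3A)$ for $p=2$. Value iteration multiplies these costs by $H$. Their model allows weighted norms and rewards that depend on the next state, which ours does not.

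For a fixed discount factor, `sa`-rectangular $L_1$ and $L_\infty$ problems have strongly polynomial exact algorithms [3, 4, 22]. Their bounds grow polynomially with $H$.

For general sup-norm contractions, a polynomial query bound [7] and a quasipolynomial algorithm [20] were followed by a polynomial-time algorithm, presented by Fearnley [10] and credited there to OpenAI. We therefore do not claim polynomial-time solvability of robust MDPs as new. However, the query bounds we know for that problem are at least linear in the dimension. Applied directly to the robust Bellman operator, they give nothing below $S^3A$. We use [10] only in dimension $O(\log S)$.

Several ingredients are borrowed. For $L_1$ balls, it is classical that the adversary sends mass to the worst state (see [11]). Repeatedly halving a diagonal shift appears in M-matrix solvers [2]. Our piecewise linear approximations follow the scaling and refinement methods of [1, 13]. Lemma 5 is the truncated variance reduction of [15], which builds on [19].

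## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the sup norm, $|x|$ for the sum of a nonnegative vector, and $c_+=\max\{c,0\}$. The simplex over a set $\mathcal C$ is $\Delta_{\mathcal C}$. The entries of $v$ in increasing order are $v_{(1)}\le\dots\le v_{(S)}$. Vector inequalities, and sums of a vector and a scalar, are componentwise.

As in [16], we count arithmetic operations, and a real power costs one operation. The notation $\tilde O$ hides factors polylogarithmic in $S$, $A$, $H$, the inverse accuracy and the inverse failure probability. These factors do not depend on $p$ or on the radii.

### 2.2 Markov Decision Processes

The nominal MDP has state space $\mathcal S$, action space $\mathcal A$, kernel $P_0$, reward $R_0(s,a)$ and discount factor $\gamma\in[0,1)$. When the state $s$ is clear, we write $P_a=P_0(\cdot|s,a)$.

We often use the following comparison principle. If $\Psi$ is a monotone $\gamma$-contraction with fixed point $f$, and $\eta\ge0$, then

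$$
\Psi h\le h+\eta\ \Rightarrow\ f\le h+H\eta,\qquad \Psi h\ge h-\eta\ \Rightarrow\ f\ge h-H\eta. \tag{1}
$$

Indeed, the iterates of $\Psi$ decrease from $h+H\eta$ in the first case and increase from $h-H\eta$ in the second.

### 2.3 Robust Markov Decision Processes

At state $s$ the adversary chooses reward noise $r\in\mathbb R^{\mathcal A}$ and kernel noise $d=(d_a)_a$ with $P_a+d_a\in\Delta_{\mathcal S}$ for all $a$. The two uncertainty sets are

$$
\mathcal U^{\mathtt s}_p:\ \|r\|_p\le\alpha_s,\ \ \|d\|_p\le\beta_s;\qquad
\mathcal U^{\mathtt{sa}}_p:\ |r_a|\le\alpha_{s,a},\ \ \|d_a\|_p\le\beta_{s,a}. \tag{2}
$$

The radii are arbitrary, so the constraints $P_a+d_a\ge0$ may be active. For small $\beta$ these are the sets of [16]. We scale rewards so that $|R_0(s,a)+r_a|\le1$ always holds. Since $\mathcal U^{\mathtt s}_\infty$ is `sa`-rectangular, we assume $p<\infty$ in arguments specific to $\mathcal U^{\mathtt s}_p$.

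The robust Bellman operators are

$$
\begin{aligned}
(\mathcal T^\pi v)(s)&=\min_{r,d}\sum_a\pi(a|s)\big[R_0(s,a)+r_a+\gamma\langle P_a+d_a,v\rangle\big],\\
(\mathcal T^*v)(s)&=\max_\pi(\mathcal T^\pi v)(s)=\min_{r,d}\max_a\big[R_0(s,a)+r_a+\gamma\langle P_a+d_a,v\rangle\big].
\end{aligned}
$$

The last equality is the minimax theorem. Both operators are monotone $\gamma$-contractions. Their fixed points are the robust value $v^\pi$ and the optimal robust value $v^*$ [21], and both lie in $[-H,H]^S$.

### 2.4 Known algorithms

**Fact 1** ([10, Theorem 4.1]). Given query access to a sup-norm $\gamma$-contraction $g:[0,1]^K\to[0,1]^K$, one can find $m$ with $\|g(m)-m\|\le\eta$ using time and queries polynomial in $K$, $\log(1/\eta)$ and $\log H$.

**Fact 2** ([8]). Consider a feasible linear program with at most $n$ variables and inequalities, with coefficients bounded by $M\ge 1$ and variables confined to $[0,M]$. In expected time $O(n^{2.38}\log(nM/\eta))$ one can find a nonnegative point whose objective exceeds the minimum by at most $\eta$ and which violates each inequality by at most $\eta$.

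**Fact 3** ([6, Theorem 1.3]). For an ordinary MDP with rewards in $[-M,M]$, an $\eta$-optimal policy can be found with high probability in time $\tilde O\big((S^2A+S^{2.5})\log(MH/\eta)\big)$.

## 3 Method

For small radii, [16] shows that the effect of kernel noise depends on $v$ through one number. With active nonnegativity constraints it also depends on each row of $P_0$. We therefore separate the mass that is removed from the mass that is added.

A *transfer* for $(s,a)$ is a pair $(x,y)$ of vectors in $\mathbb R^S$ with

$$
0\le x\le P_a,\qquad y(1)\ge\dots\ge y(S)\ge0,\qquad |x|=|y|.
$$

Here $x$ is removed, and $y(i)$ is given to the state with the $i$-th lowest value. Let $\mathcal W_s$ be the set of all $\xi=(r,(x_a,y_a)_a)$ in which each $(x_a,y_a)$ is a transfer and (2) holds with the concatenation $(x_a,y_a)$ in place of $d_a$.

Put $K=\lfloor\log_2S\rfloor+1$ and define the *lower means*

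$$
\mu_k(v)=2^{-k}\sum_{j\le2^k}v_{(j)},\qquad 0\le k<K.
$$

We replace them by free parameters $m\in[-H,H]^K$. For $2^k\le i<2^{k+1}$, and with $y(S+1)=0$, let

$$
L_i(v,m)=2^km_k+\sum_{j=2^k+1}^{i}v_{(j)},\qquad
Y(y;v,m)=\sum_{i=1}^S\big(y(i)-y(i+1)\big)L_i(v,m).
$$

The *pinned operator* is $(\mathcal T_mv)(s)=\min_{\xi\in\mathcal W_s}\max_a Q_a(\xi;v,m)$, where

$$
Q_a(\xi;v,m)=R_0(s,a)+r_a+\gamma\big[\langle P_a-x_a,v\rangle+Y(y_a;v,m)\big].
$$

**Theorem 1 (Dimension reduction).** *The operator $\mathcal T_m$ has a unique fixed point $v_m$, and $v_m\in[-H,H]^S$. The map $g(m)=\mu(v_m)$ is a $\gamma$-contraction of $[-H,H]^K$, and its fixed point $m^*$ satisfies $v_{m^*}=v^*$. Moreover, $v^*$ can be computed to accuracy $3H\eta$ from $\tilde O(1)$ evaluations of $v_m$ to accuracy $\eta$ and $\tilde O(S)$ further operations.*

*Proof.* See Appendix A. Rearrangement gives $\mathcal T_{\mu(v)}v=\mathcal T^*v$, and Fact 1 is then applied to $g$. ∎

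It remains to compute $v_m$. Given a lower estimate $\ell$ and a step size $\delta\ge0$, we evaluate the adversary's transfer at $\ell$ and let only the nominal kernel act on the correction $f$:

$$
(Ff)(s)=\min_{\xi\in\mathcal W_s}\max_a\big[Q_a(\xi;\ell,m)-\ell(s)-4\gamma\delta|x_a|+\gamma\langle P_a,f\rangle\big]. \tag{3}
$$

For $\lambda\ge0$ and $D\subseteq\mathcal S$, the *nominal problem* $(\ell,m,\delta,\lambda,D)$ asks for the fixed point of the monotone $\gamma$-contraction

$$
(\Psi f)(s)=\begin{cases}\delta,&s\in D,\\ \big((Ff)(s)\big)_+/(1+\lambda),&s\notin D.\end{cases} \tag{4}
$$

The parameter $\lambda$ shortens the horizon. Algorithm 1 halves it repeatedly and freezes each state whose correction has become large.

> **Algorithm 1: Evaluation of $v_m$ by horizon doubling**
>
> **Input:** $m$ and an accuracy $\eta\in(0,1)$. Set $\ell=-H$ and $B=2H$.
>
> While $B>\eta$:
> 1. Set $\delta=B/10$, $\lambda=4$ and $D=\emptyset$.
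> 2. Solve the nominal problem $(\ell,m,\delta,\lambda,D)$ to accuracy $\delta/4$, obtaining $\hat f$. If $\lambda=0$, go to step 5.
> 3. Add to $D$ every state with $\hat f(s)\ge3\delta/2$.
> 4. If $\lambda>1-\gamma$, halve $\lambda$; otherwise set $\lambda=0$. Go to step 2.
> 5. Set $\ell\leftarrow\ell+\hat f-\delta/4$ and $B\leftarrow19B/20$.
>
> **Return** $\ell$.

**Theorem 2 (Reduction to the nominal kernel).** *Algorithm 1 solves $O(\log(2H)\log(2H/\eta))$ nominal problems and returns $\ell$ with $0\le v_m-\ell\le\eta$.*

*Proof.* Appendix B shows that each pass preserves $0\le v_m-\ell\le B$. ∎

In particular, we need only nominal problems with $\|\ell\|\le3H$, $\delta\le H/5$ and $\lambda\le4$. We assume these bounds from now on. Define

$$
\begin{aligned}
C(s,a)&=R_0(s,a)+\gamma\langle P_a,\ell\rangle-\ell(s),\\
G_{s,a}(\varrho)&=\gamma\max\big\{\langle x,\ell+4\delta\rangle-Y(y;\ell,m):\ (x,y)\text{ a transfer},\ \|(x,y)\|_p\le\varrho\big\}.
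\end{aligned}
$$

Then $|C|\le7H$ and $0\le G_{s,a}\le7H$. One value of the *gain* $G_{s,a}$ can be approximated in $\tilde O(S)$ operations (Lemma 2).

### 3.1 `(Sa)`-rectangular $L_p$ robust Markov Decision Processes

For a penalty $t\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\Psi_t$ be the operator (4) with $(Ff)(s)$ replaced by

$$
\max_a\big[C(s,a)-t_{s,a}+\gamma\langle P_a,f\rangle\big].
$$

Denote its fixed point by $f[t]$. This is the optimal value of an ordinary MDP with discount $\gamma/(1+\lambda)$ and rewards $(C-t)/(1+\lambda)$. That MDP has one extra absorbing state of value zero. A stop action leads there with reward $0$, and all actions of states in $D$ lead there with reward $\delta$. Hence each coordinate of $f[t]$ is convex, nonincreasing and $H$-Lipschitz in $t$.

**Theorem 3.** *For $\mathcal U^{\mathtt{sa}}_p$, a nominal problem can be solved to accuracy $\tau$ with $\tilde O(S^2A)$ operations and one solution, to accuracy $\tau/2$, of an ordinary MDP with $S+1$ states, $A+1$ actions and discount at most $\gamma$.*

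*Proof.* The minimization in (3) separates over actions. So $\Psi=\Psi_t$ with $t_{s,a}=\alpha_{s,a}+G_{s,a}(\beta_{s,a})$. It suffices to compute $t$ to accuracy $\tau/(2H)$ by Lemma 2. ∎

### 3.2 `S`-rectangular $L_p$ robust Markov Decision Processes

Here the adversary divides two budgets among the actions. An *allocation* is a pair $z=(\rho,b)$ of nonnegative arrays with $\sum_a\rho_{s,a}\le1$ and $\sum_ab_{s,a}\le1$ for every $s$. Its penalty is

$$
t_{s,a}(z)=\alpha_s\rho_{s,a}^{1/p}+G_{s,a}\big(\beta_sb_{s,a}^{1/p}\big). \tag{5}
$$

The norm constraints in $\mathcal W_s$ hold exactly when $|r_a|^p\le\alpha_s^p\rho_{s,a}$ and $\|(x_a,y_a)\|_p^p\le\beta_s^pb_{s,a}$ for some allocation. Therefore $\Psi f=\min_z\Psi_{t(z)}f$, and the minimum is attained state by state.

We call the two summands of (5), as functions of $\rho_{s,a}$ and $b_{s,a}$ on $[0,1]$, *curves*. Each curve is nondecreasing, vanishes at $0$ and is at most $7H$. Each is also concave. For the second, this holds because it maximizes a linear function over a set that is jointly convex in $(x,y,b_{s,a})$.

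**Theorem 4.** *For $\mathcal U^{\mathtt s}_p$, a nominal problem can be solved to accuracy $\tau$, with high probability, in*

$$
\tilde O\big(S^2A+\min\{SAH^2,\ S^2AH,\ (SA)^{2.38}\}\big)
$$

*operations.*

*Proof.* See Appendix D. We interpolate each curve on a geometric grid around the current allocation. Solving the interpolated problem halves the error, up to a small additive term. That problem can be solved by sampling, by value iteration or by linear programming. ∎

## 4 Optimal Policies

Once the value is known approximately, a nearly optimal policy costs nearly linear time.

**Theorem 5.** *Let $\hat v\in[-H,H]^S$ satisfy $\|\hat v-v^*\|\le\eta$. For either uncertainty set, a policy with $v^\pi\ge v^*-11H\eta$ can be computed in $\tilde O(S^2A)$ operations.*

*Proof.* Appendix E constructs $\pi$ with $\mathcal T^\pi\hat v\ge\mathcal T^*\hat v-9\eta$. Then $\mathcal T^\pi v^*\ge v^*-11\eta$, and (1) applies. ∎

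## 5 Time complexity

**Theorem 6 (Main result).** *Let $p\in[1,\infty]$ and $\epsilon\in(0,1)$, and let the radii be arbitrary. With high probability one can compute $\hat v$ and $\pi$ such that $\|\hat v-v^*\|\le\epsilon$ and $v^\pi\ge v^*-\epsilon$, at the following cost.*

1. *For $\mathcal U^{\mathtt s}_p$, the cost is $\tilde O\big(S^2A+\min\{SAH^2,\ S^2AH,\ (SA)^{2.38}\}\big)$.*
2. *For $\mathcal U^{\mathtt{sa}}_p$, the cost is $\tilde O(S^2A)$ plus $\tilde O(1)$ calls to any solver for the ordinary MDPs of Theorem 3, at accuracy $(\epsilon/2H)^{O(1)}$. In particular, it is $\tilde O\big(S^2A+\min\{SAH^2,\ S^{2.5}\}\big)$.*

*Proof.* Apply Theorems 1 and 2 with $\eta=\epsilon/(33H^2)$, and clip the output to $[-H,H]$. This gives $\|\hat v-v^*\|\le\epsilon/(11H)$ after $\tilde O(1)$ nominal problems, each with error tolerance at least $\eta/40$. Theorem 5 gives the policy. Theorems 3 and 4 bound the cost of each nominal problem.

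For the explicit bound in part 2, solve each ordinary MDP by Lemma 5 or by Fact 3. In the latter case, evaluate the returned policy by solving a linear system in $O(S^{2.38})$ operations. Repeating the call and keeping the componentwise largest value makes its failure probability small enough for a union bound.

The same MDPs can also be solved by value iteration or by Fact 2, as in Appendix D. This proves part 1 for $p=\infty$. ∎

**Table 1: Total cost, up to polylogarithmic factors.**

| Method | Uncertainty set | Kernel radius | Cost |
|---|---|---|---|
| Non-robust [6, 15] | none | $0$ | $S^2A+\min\{SAH^2,S^{2.5}\}$ |
| Value iteration [16] | `sa` and `s`, all $p$ | at most $2/S$ | $S^2AH$ |
| Value iteration [12] | `s`, $p=1$, $\alpha=0$ | any | $S^2AH$ |
| Value iteration [12] | `s`, $p=2$, $\alpha=0$ | any | $S^3AH$ |
| Fact 1 applied to $\mathcal T^*$ | rectangular | any | $\mathrm{poly}(S)$ evaluations of $\mathcal T^*$ |
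| **Theorem 6** | `sa`, all $p$ | any | $S^2A+\min\{SAH^2,S^{2.5}\}$ |
| **Theorem 6** | `s`, all $p$ | any | $S^2A+\min\{SAH^2,S^2AH,(SA)^{2.38}\}$ |

Up to logarithmic factors, the `s`-rectangular bound never exceeds that of [16], and it saves a factor $H$ when $H\le\sqrt S$. For fixed $A$, it saves a power of $S$ whenever $H\ge S^c$ for a constant $c>0$.

## 6 Conclusion and future work

For $L_p$ balls of any radius, kernel uncertainty reduces to reward uncertainty with polylogarithmic overhead. In the `sa`-rectangular case, any faster high-accuracy solver for general MDPs therefore gives a robust solver of the same speed, up to that overhead.

The results are asymptotic. We have not optimized the logarithmic factors, and we report no experiments. The proof uses the fact that every row may send mass to every state at the same cost. It therefore does not cover weighted norms or the forbidden-transition variant in [16]. We also leave open whether $\tilde O(S^2A+S^{2.5})$ is attainable for `s`-rectangular sets with $p<\infty$.

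## Guide to the appendix

1. Appendices A and B prove the reduction (Theorems 1 and 2) for both uncertainty sets.
2. Appendix C evaluates the gains.
3. Appendix D solves `s`-rectangular nominal problems (Theorem 4).
4. Appendix E constructs the policy of Theorem 5.

## A Lower means

**Lemma 1.** *Let $(x,y)$ be a transfer.*

1. $|Y(y;v,m)-Y(y;v',m')|\le|y|\max\{\|v-v'\|,\|m-m'\|\}$.
2. *If $0\le v-v'\le B$, then $0\le Y(y;v,m)-Y(y;v',m)\le|y|B/2$.*

*In addition, for all $v$ and $\pi$,*

$$
\mathcal T^*v=\mathcal T_{\mu(v)}v,\qquad(\mathcal T^\pi v)(s)=\min_{\xi\in\mathcal W_s}\sum_a\pi(a|s)\,Q_a(\xi;v,\mu(v)). \tag{6}
$$

*Proof.* Order statistics are monotone and $1$-Lipschitz. The coefficients of $L_i$ are nonnegative and sum to $i$. Those multiplying order statistics sum to $i-2^k\le i/2$. The weights $y(i)-y(i+1)$ are nonnegative, and $\sum_ii\,(y(i)-y(i+1))=|y|$. This proves both items.

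Summation by parts gives $Y(y;v,\mu(v))=\sum_iy(i)v_{(i)}$.

Given feasible noise $d$, let $x_a$ be the negative part of $d_a$, and let $y_a$ be its positive part sorted in decreasing order. This is a transfer with the same $p$-norm as $d_a$. By rearrangement, $\sum_iy_a(i)v_{(i)}-\langle x_a,v\rangle\le\langle d_a,v\rangle$.

Conversely, given transfers, put $y_a(i)$ on the state of rank $i$, call the resulting vector $y'_a$, and set $d_a=y'_a-x_a$. Then $P_a+d_a\in\Delta_{\mathcal S}$. Each entry of $d_a$ is at most $\max\{x_a,y'_a\}$ in absolute value, so $\|d_a\|_p\le\|(x_a,y_a)\|_p$. The preceding inequality is now an equality.

Both constructions work for all actions at once, which proves (6). ∎

**Proof of Theorem 1.** Since $|P_a-x_a|+|y_a|=1$, Lemma 1 gives

$$
\|\mathcal T_mv-\mathcal T_{m'}v'\|\le\gamma\max\{\|v-v'\|,\|m-m'\|\}.
$$

Also $\|\mathcal T_00\|\le1$ and $1+\gamma H=H$. Thus $\mathcal T_m$ is a contraction that preserves $[-H,H]^S$. Applying the inequality to two fixed points gives $\|v_m-v_{m'}\|\le\gamma\|m-m'\|$.

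Since $\mu$ is $1$-Lipschitz and $\mu(0)=0$, the map $g$ is a $\gamma$-contraction of $[-H,H]^K$. By (6), $v_{\mu(v^*)}=v^*$. Hence $m^*=\mu(v^*)$.

Run the algorithm of Fact 1 on this cube, after rescaling, with target residual $\eta$. We know $g$ only to accuracy $\eta$, so we must keep our answers consistent with some contraction. Suppose that earlier queries $m^j$ received answers $g^j\in[-H,H]^K$ with

$$
\|g^j-g(m^j)\|\le\eta,\qquad\|g^i-g^j\|\le\gamma\|m^i-m^j\|.
$$

At a new query $m$, take an $\eta$-approximation of $g(m)$ in the cube. Clip its $k$-th coordinate to

$$
\Big[\max_j\big(g^j_k-\gamma\|m-m^j\|\big),\ \min_j\big(g^j_k+\gamma\|m-m^j\|\big)\Big].
$$

This interval is nonempty by the triangle inequality. Its lower end is at most $\min\{H,g_k(m)+\eta\}$, and its upper end is at least $\max\{-H,g_k(m)-\eta\}$. So the clipped answer stays in the cube and preserves both properties.

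Any finite list of such answers extends to a $\gamma$-contraction of the cube: use the upper end of the interval, clipped to $[-H,H]$ (McShane's extension). The algorithm therefore halts within its bound and outputs some $\hat m$.

Answer one more query at $\hat m$. The run is a valid run on an extension of the enlarged list, so this last answer is within $\eta$ of $\hat m$. Hence $\|g(\hat m)-\hat m\|\le2\eta$, and so

$$
\|v_{\hat m}-v^*\|\le\|\hat m-m^*\|\le2H\eta.
$$

Return the $\eta$-approximation of $v_{\hat m}$. Since $K=O(\log S)$, there are $\tilde O(1)$ queries. Each needs one evaluation of $v_m$ and one sort. ∎

## B Horizon doubling

**Proof of Theorem 2.** Initially $0\le v_m-\ell\le B$. Assume this at the start of a pass, and put $e=v_m-\ell$. Recall that $B=10\delta$.

*Step 1: comparing $e$ with $F$.* The equation $v_m=\mathcal T_mv_m$ reads

$$
e(s)=\min_\xi\max_a\big[Q_a(\xi;\ell,m)-\ell(s)+\gamma\langle P_a-x_a,e\rangle+\gamma J_a\big],
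$$

where $J_a=Y(y_a;v_m,m)-Y(y_a;\ell,m)$. By Lemma 1, $0\le J_a\le5\delta|x_a|$. This bracket minus the bracket in (3) equals

$$
\gamma\big[\langle P_a-x_a,e-f\rangle+J_a+\langle x_a,4\delta-f\rangle\big].
$$

If $0\le f\le4\delta$, the last two terms have sum in $[0,9\delta|x_a|]$. The vector $P_a-x_a$ is nonnegative with mass $1-|x_a|$. For such $f$ and every $s$, we conclude that

$$
\gamma\min\{0,\min(e-f)\}\ \le\ e(s)-(Ff)(s)\ \le\ \gamma\max\{9\delta,\max(e-f)\}. \tag{7}
$$

*Step 2: the invariant.* Let $(\lambda_j,D_j)$, for $j=0,\dots,n$, be the parameters used in the pass. Let $\Psi^j$ be the corresponding operators (4), and let $f_j\ge0$ be their exact fixed points. We show by induction that

$$
\text{(a) }e\ge\delta\text{ on }D_j,\qquad\text{(b) }f_j\le4\delta,\qquad\text{(c) }f_j\le e.
$$

First, (a) and (b) imply (c). Suppose that $e-f_j$ has minimum $-E<0$, attained at $s$. By (a), $s\notin D_j$. Also $f_j(s)>e(s)\ge0$, so $(Ff_j)(s)=(1+\lambda_j)f_j(s)\ge f_j(s)$. Then (7) gives

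$$
-E\ge e(s)-(Ff_j)(s)\ge-\gamma E,
$$

a contradiction.

For $j=0$, (a) is vacuous. By (7) with $f=0$, we have $F0\le e\le10\delta$. Hence $F(4\delta)\le14\delta\le(1+\lambda_0)4\delta$, and (1) gives (b).

Now assume the three statements for $j$. The computed solution is within $\delta/4$ of $f_j$, and $f_j=\delta$ on $D_j$. So $f_j\ge\delta$ on $D_{j+1}$ and $f_j\le2\delta$ elsewhere. Together with (c), this proves (a) for $j+1$.

Let $h$ equal $\delta$ on $D_{j+1}$ and $f_j$ elsewhere. Then $0\le h\le2\delta$ and $h\le f_j$. Both cases of step 4 of the algorithm satisfy

$$
0\le\lambda_j-\lambda_{j+1}\le\lambda_{j+1}+1-\gamma.
$$

For $s\notin D_{j+1}$ we therefore have

$$
\begin{aligned}
\big(F(h+2\delta)(s)\big)_+&\le\big((Ff_j)(s)\big)_++2\gamma\delta\\
&=(1+\lambda_j)h(s)+2\gamma\delta\\
&\le(1+\lambda_{j+1})\big(h(s)+2\delta\big).
\end{aligned}
$$

On $D_{j+1}$ the operator $\Psi^{j+1}$ takes the value $\delta$. Thus $\Psi^{j+1}(h+2\delta)\le h+2\delta$ everywhere. By (1), $f_{j+1}\le h+2\delta\le4\delta$, which completes the induction.

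*Step 3: progress.* Let $E=\max(e-f_n)$, attained at $s$. If $s\in D_n$, then $E\le B-\delta=9\delta$. Otherwise $f_n(s)\ge(Ff_n)(s)$, because $\lambda_n=0$. Then (7) gives $E\le\gamma\max\{9\delta,E\}$, so again $E\le9\delta$.

With (c), this gives $0\le e-f_n\le9\delta$. Since $\|\hat f-f_n\|\le\delta/4$,

$$
0\le v_m-(\ell+\hat f-\delta/4)\le9.5\,\delta=19B/20.
$$

There are $O(\log(2H/\eta))$ passes, each with $O(\log(2H))$ values of $\lambda$. ∎

**Remark.** Fact 1 is needed only to make the overhead polylogarithmic. Replace powers of $2$ in the lower means by powers of an integer $\kappa\ge2$. The factor $1/2$ in Lemma 1 becomes $1-1/\kappa$. With $\delta=B/(5\kappa)$ and $\lambda_0=2\kappa$, the proof above holds with $B-\delta$ in place of $9\delta$, and each pass multiplies $B$ by $1-1/(10\kappa)$. For $\kappa\approx S^c$ with fixed $c>0$, the dimension $K$ is constant. The algorithm of [18], which uses $O(\log^K(1/\eta))$ evaluations on the unit cube, can then replace Fact 1. This costs a factor $S^c$ in Theorem 6.

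## C Evaluating the gains

**Lemma 2.** *The gain $G_{s,a}(\varrho)$ can be computed to accuracy $\eta$ in $\tilde O(S)$ operations.*

*Proof.* The gain is zero for $\varrho=0$, so assume $\varrho>0$. Put $u=\ell+4\delta$, $L_i=L_i(\ell,m)$ and $L_0=0$.

We first remove the ordering constraint on $y$. Let $\bar L$ be the greatest convex minorant of $(L_i)_{i=0}^S$, and set $w(i)=\bar L_i-\bar L_{i-1}$. The vector $w$ is nondecreasing and takes $\tilde O(S)$ operations to compute. For nonincreasing $y\ge0$, summation by parts gives $Y(y;\ell,m)\ge\langle y,w\rangle$.

Conversely, take any $y\ge0$. Sort it in decreasing order, then average it over each maximal interval on which $w$ is constant. This preserves $|y|$ and increases neither $\|y\|_p$ nor $\langle y,w\rangle$. The new vector drops only at vertices of $\bar L$, including $i=S$. There $\bar L_i=L_i$, so the new vector satisfies $Y(y;\ell,m)=\langle y,w\rangle$.

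Hence the maximum in the definition of the gain equals the maximum of $\langle x,u\rangle-\langle y,w\rangle$ over the box

$$
0\le x\le\min\{P_a,\varrho\},\qquad0\le y\le\min\{1,\varrho\},
$$

subject to $|x|=|y|$ and $\sigma:=\|(x,y)/\varrho\|_p^p-1\le0$. For $p=\infty$, omit the last constraint and its multiplier below.

Let $M=\max\{1,\|u\|,\|w\|\}=O(SH)$. Any point of the box can be made feasible in two steps.

1. Scale down the heavier of $x$ and $y$ until the masses agree. This loses at most $M$ times their difference.
2. Divide both by $1+\sigma_+$. The masses are now at most $1$, so this loses at most $2M\sigma_+$.

So subtracting the penalty $M\big||x|-|y|\big|+2M\sigma_+$ and maximizing over the box gives the same optimum. By the minimax theorem, this optimum is the minimum over $|\omega|\le M$ and $0\le\nu\le2M$ of

$$
\nu+\sum_j\max_{x(j)}\Big[x(j)\big(u(j)-\omega\big)-\nu\big(x(j)/\varrho\big)^p\Big]+\sum_i\max_{y(i)}\Big[y(i)\big(\omega-w(i)\big)-\nu\big(y(i)/\varrho\big)^p\Big].
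$$

Each inner maximum is over an interval and has a closed form. The displayed function of $(\omega,\nu)$ is convex and $O(S)$-Lipschitz, and its value and a subgradient cost $O(S)$ operations. The ellipsoid method in the plane minimizes it to accuracy $\eta$ with $O(\log(SM/\eta))$ evaluations. ∎

## D `S`-rectangular nominal problems

### D.1 Piecewise linear curves

**Lemma 3.** *Given an allocation $z^0$ and $\eta\in(0,1)$, one can construct in $\tilde O(S^2A)$ operations concave piecewise linear replacements for all curves, each with $O(\log(2AH/\eta))$ pieces. The resulting penalty $\tilde t$ has these properties:*

1. *$0\le\tilde t(z)\le t(z)$ for every allocation $z$.*
2. *For every allocation $z$ there is an allocation $z'$ with $\tilde t(z')\ge\frac12\big(t(z^0)+t(z)\big)-\eta$.*

*Proof.* Choose the least $N$ with $7HA\,2^{1-N}\le\eta/4$. Consider a curve $h$ whose argument under $z^0$ is $c_0$. Take as nodes $c_0$ and the points $c_0\pm2^{-i}$, $0\le i\le N$, clipped to $[0,1]$. They include $0$ and $1$.

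At each node compute a nonnegative underestimate of $h$ with error at most $\eta/4$, using Lemma 2. Let $\tilde h$ be the least concave majorant of these values. Then $0\le\tilde h\le h$, which proves item 1.

Let $c$ be the argument of $h$ under $z$, and put $\bar c=(c_0+c)/2$. We find $c'\le\bar c+2^{1-N}$ with

$$
\tilde h(c')\ge\tfrac12\big(h(c_0)+h(c)\big)-\eta/4.
$$

If $|c-c_0|\ge2^{-N}$, some node lies between $\bar c$ and $c$. By concavity, the chord of $h$ from $c_0$ to that node lies above the chord from $c_0$ to $c$. So $c'=\bar c$ works. Otherwise the node $c'=\min\{1,c_0+2^{-N}\}$ works, because $h$ is nondecreasing.

These arguments use at most $1+A2^{1-N}$ of each budget. Divide them by this number to obtain $z'$. Since $\tilde h$ is concave with $\tilde h(0)=0$, each curve loses at most $7HA\,2^{1-N}\le\eta/4$. Adding the two curves in (5) proves item 2. ∎

### D.2 The problem at one state

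**Lemma 4.** *Fix a state and a vector $q\in\mathbb R^{\mathcal A}$, and let $V=\min_z\max_a(q_a-\tilde t_a(z))$. In $\tilde O(A)$ operations one can find $V$ to accuracy $\eta$, an allocation attaining at most $V+\eta$, and $\pi\in\Delta_{\mathcal A}$ with*

$$
\min_z\langle\pi,q-\tilde t(z)\rangle\ge V-\eta.
$$

*Proof.* For a level $c$, define

$$
\Pi_a=\{(\rho,b)\in[0,1]^2:\ \tilde t_a(\rho,b)\ge q_a-c\}.
$$

Each $\Pi_a$ is a convex polygon cut out by $\tilde O(1)$ half-planes. We have $V\le c$ exactly when the Minkowski sum $\sum_a\Pi_a$ contains a point that is at most $(1,1)$. In that case it contains such a point on its boundary.

Sorting all edges by direction constructs the sum in $\tilde O(A)$ operations, together with a decomposition of any boundary point. Bisection on $[\max q-9H,\max q]$ thus gives a feasible level, with an allocation, and an infeasible level $c$ within $\eta$ of it.

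Consider this infeasible level. If some $\Pi_a$ is empty, let $\pi$ play that action. Otherwise, an edge normal of the sum or a coordinate direction gives $\nu\ge0$ with

$$
\sum_a\theta_a>\nu_1+\nu_2,\qquad\text{where }\theta_a=\min_{\Pi_a}(\nu_1\rho+\nu_2b).
$$

Each $\theta_a$ is the value of a two-variable linear program of size $\tilde O(1)$. Its dual gives $\pi_a\ge0$ such that

$$
\nu_1\rho+\nu_2b+\pi_a\big(q_a-c-\tilde t_a(\rho,b)\big)\ge\theta_a\quad\text{on }[0,1]^2.
$$

Summing over $a$ at any allocation $z$ gives $\sum_a\pi_a(q_a-c-\tilde t_a(z))>0$. So $\pi\ne0$. After normalization it guarantees more than $c$, and $c\ge V-\eta$. ∎

### D.3 Variance reduction

The next lemma is the method of [15], stated for the operators we need.

**Lemma 5.** *Let $(\Phi u)(s)=\psi_s\big((\langle P_a,u\rangle)_a\big)$, where each $\psi_s$ is $\gamma$-Lipschitz in the sup norm and can be approximated in $\tilde O(A)$ operations. Suppose that the fixed point $f$ satisfies $\|f\|=O(H^2)$. Then $f$ can be approximated, with high probability, in $\tilde O(S^2A+SAH^2)$ operations.*

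*Proof.* It suffices to halve a known error bound $\|u_0-f\|\le B$ at this cost. Compute $w_0=P_0u_0\in\mathbb R^{\mathcal S\times\mathcal A}$ exactly. For $0\le k<\lceil2H\rceil$, do the following.

1. Evaluate $\psi_s(w_k(s,\cdot))$ to accuracy $B/(8H)$. Clip the result to $[u_k(s)-B/H,\ u_k(s)+B/H]$ to get $u_{k+1}(s)$.
2. Obtain $w_{k+1}(s,a)$ by adding to $w_k(s,a)$ the average of $u_{k+1}-u_k$ over $n$ fresh samples from $P_0(\cdot|s,a)$.

Each coordinate of $w_k-P_0u_k$ is a sum of at most $3Hn$ martingale differences, each bounded by $2B/(Hn)$. By Azuma's inequality, it exceeds $B/(8H)$ in absolute value with probability at most $2e^{-n/(1536H)}$. With $n=\tilde O(H)$, none of these events occurs, with high probability.

We claim that $\|u_k-f\|\le B_k:=B\big(1-\frac{k}{4H}\big)$. For $k<2H$ we have $B_k\ge B/2$. So the unclipped value has error at most $\gamma B_k+B/(4H)\le B_{k+1}$. The lower clipping end is at most $f(s)+B_k-B/H$, and the upper end is at least $f(s)-B_k+B/H$. Clipping therefore keeps the error at most $B_{k+1}$.

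The final error is at most $B/2$. We draw $\tilde O(SAH^2)$ samples, each in $O(\log S)$ time after computing the cumulative sums of the rows of $P_0$. ∎

### D.4 Proof of Theorem 4

*The interpolated problem.* Let $\tilde t$ be as in Lemma 3. Let $\tilde f$ be the fixed point of $\tilde\Psi=\min_z\Psi_{\tilde t(z)}$, so $0\le\tilde f\le7H^2$. We can approximate $\tilde f$ in three ways.

- By Lemma 4, one approximate application of $\tilde\Psi$ costs $\tilde O(S^2A)$. Value iteration therefore costs $\tilde O(S^2AH)$.
- Lemmas 4 and 5 give $\tilde O(S^2A+SAH^2)$.
- Linear programming gives $\tilde O((SA)^{2.38})$, as we now show.

Give the nodes of each curve nonnegative weights of sum at most $1$. Represent the argument and the value of the curve by the weighted sums of the nodes and of their computed values. Let $t$ be the resulting penalty. Minimize $\sum_sf(s)$ subject to the budget constraints, $0\le f\le7H^2$ and $f\ge\Psi_tf$.

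This is a linear program with $\tilde O(SA)$ variables and inequalities and with coefficients $O(H^2)$. By (1), its optimal $f$ is $\tilde f$.

Apply Fact 2 with accuracy $\eta'$, and divide all weights by $1+\eta'$. The weights become feasible, and $t$ changes by $O(H\eta')$. Thus $f\ge\tilde\Psi f-O(H\eta')$, and (1) gives $f\ge\tilde f-O(H^2\eta')$. Since also $\sum_s f(s)\le\sum_s\tilde f(s)+\eta'$, we get $\|f-\tilde f\|=O(SH^2\eta')$.

*Refinement.* Let $f^*$ solve the nominal problem. Then $f^*\le f[t(z)]$ for every allocation $z$. Equality holds for an allocation $z^*$ that attains the minimum in $\Psi f^*$.

Start from $z^0=0$. In round $n$, build $\tilde t$ around $z^n$ by Lemma 3, and compute $\hat f$ with $\|\hat f-\tilde f\|\le\eta$. Then use Lemma 4 to choose $z^{n+1}$ with $\Psi_{\tilde t(z^{n+1})}\hat f\le\tilde\Psi\hat f+\eta$.

Apply Lemma 3 with $z=z^*$. Since $f[\cdot]$ is convex, nonincreasing and $H$-Lipschitz,

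$$
f^*\le\tilde f\le f[\tilde t(z')]\le\tfrac12\big(f[t(z^n)]+f^*\big)+H\eta. \tag{8}
$$

The choice of $z^{n+1}$ gives $\Psi_{\tilde t(z^{n+1})}\tilde f\le\tilde f+3\eta$. So by (1),

$$
f[t(z^{n+1})]\le f[\tilde t(z^{n+1})]\le\tilde f+3H\eta.
$$

Hence $E_n=\|f[t(z^n)]-f^*\|$ satisfies $E_{n+1}\le E_n/2+4H\eta$, and $E_0\le7H^2$. After $O(\log(2H/\eta))$ rounds, $E_n\le9H\eta$. Then (8) gives $\|\hat f-f^*\|\le7H\eta$. Taking $\eta=\tau/(7H)$ completes the proof. ∎

## E Constructing the policy

**Proof of Theorem 5.** Form the gains with $\ell=\hat v$, $m=\mu(\hat v)$ and $\delta=0$. Fix a state, and put $q_a=R_0(s,a)+\gamma\langle P_a,\hat v\rangle$ and $V^*=(\mathcal T^*\hat v)(s)$.

For $\mathcal U^{\mathtt{sa}}_p$, equation (6) shows that the worst-case value of action $a$ is $q_a-\alpha_{s,a}-G_{s,a}(\beta_{s,a})$. Compute these numbers to accuracy $\eta$ and play a best action. This loses at most $2\eta$.

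For $\mathcal U^{\mathtt s}_p$, equation (6) gives

$$
V^*=\min_z\max_a\big(q_a-t_a(z)\big),\qquad(\mathcal T^\pi\hat v)(s)=\min_z\langle\pi,q-t(z)\rangle.
$$

Starting from $z^0=0$, build $\tilde t$ around $z^n$ by Lemma 3, and let $z^{n+1}$ be the allocation from Lemma 4. By those lemmas and convexity of the maximum, the gap $E_n=\max_a(q_a-t_a(z^n))-V^*$ satisfies $E_{n+1}\le E_n/2+2\eta$. So $E_n\le5\eta$ after $O(\log(2H/\eta))$ rounds.

Build $\tilde t$ around this $z^n$, and take $\pi$ from Lemma 4. Since $\tilde t\le t$, the value $V$ in that lemma is at least $V^*$. For any allocation $z$, with $z'$ as in Lemma 3,

$$
\begin{aligned}
\langle\pi,q-t(z)\rangle&\ge2\langle\pi,q-\tilde t(z')\rangle-\langle\pi,q-t(z^n)\rangle-2\eta\\
&\ge2(V^*-\eta)-(V^*+5\eta)-2\eta\\
&=V^*-9\eta.
\end{aligned}
$$

Thus $\mathcal T^\pi\hat v\ge\mathcal T^*\hat v-9\eta$. Over all states, the construction uses $\tilde O(SA)$ gain evaluations and $\tilde O(S)$ applications of Lemma 4. Its cost is $\tilde O(S^2A)$. ∎
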